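# Maxiset-optimal pooling of neighbouring coefficients in hyperbolic wavelet bases

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how far a maxiset can be enlarged by pooling neighbouring hyperbolic wavelet coefficients. We construct a single estimator, based on comparing patches of coefficients, and compute its maxiset exactly under the sequential $L_p$-risk, $p\ge2$. This maxiset strictly contains that of the hyperbolic block thresholding estimator of Autin, Claeskens and Freyermuth (2015), at the same rate. It also contains the maxiset of every odd measurable rule acting on blocks or sliding windows of logarithmic size, even when the rule is designed with knowledge of the target. The logarithmic size is sharp: for blocks of any larger order, no estimator has this property. Under quadratic risk the maxiset is described by an explicit entropy condition.

**Keywords and phrases:** Anisotropy, block thresholding, compound decision, information pooling, maxiset, non-local means.

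## 1. Introduction

Multivariate signals are often smoother along some axes than along others. Hyperbolic wavelet bases suit such signals because each coordinate has its own dilation (Neumann and von Sachs, 1997; Neumann, 2000). Many estimators in these bases have the same minimax behaviour. They can be separated by their maxisets, that is, by the sets of all functions they recover at a prescribed rate (Cohen et al., 2001).

Maxisets grow when the treatment of a coefficient takes its neighbours into account. For the univariate BlockShrink rule of Cai (1999), this was shown by Autin (2008). Autin, Freyermuth and von Sachs (2014) went on to compare the members of a family of block thresholding rules. In the hyperbolic setting, the closest result to ours is Theorem 5.4 of Autin, Claeskens and Freyermuth (2015), hereafter ACF. It gives the maxiset of hyperbolic BlockShrink at the rate $\varepsilon^{2\gamma p/(1+2\gamma)}$.

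These results concern particular ways of using a neighbourhood. We consider all of them at once and obtain three results.

1. We define a *patch estimator*, which uses no smoothness information, and determine its maxiset (Theorem 5.1).
2. This maxiset contains the maxiset of every local rule with windows of logarithmic size. It is strictly larger than the maxiset in ACF's theorem, for every $p\ge2$ and $\gamma>0$ (Theorem 5.2).
3. No estimator dominates all rules whose blocks are of larger order than $\log\varepsilon^{-1}$ (Theorem 5.3).

We also show that, for $p>2$, BlockShrink loses a logarithmic factor on anisotropic Besov bodies, whereas the patch estimator does not.

Competing with the best rule of a given form is the compound decision problem of Robbins (1951). Zhang (2005) treated termwise wavelet rules under quadratic risk. Saha and Guntuboyina (2020) treated vectors, with bounds that carry a power of the logarithm growing with the dimension and so do not reach logarithmic block lengths. Universal denoisers compete with sliding-window rules for finite alphabets (Weissman et al., 2005), and for bounded signals and losses (Sivaramakrishnan and Weissman, 2008). They control an additive regret per symbol. A maxiset inclusion requires a multiplicative comparison, for unbounded and very sparse sequences. To our knowledge, this has not been obtained for windows of logarithmic size.

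Several of our ingredients are borrowed. Averaging over similar patches is the non-local means principle of Buades et al. (2005). Bayes rules at an inflated noise level appear in Brown and Greenshtein (2009), and the splitting of a Gaussian observation into two copies in Nemirovski (2000). We use the relation between information and estimation error of Guo et al. (2005) and Verdú (2010), and the information bounds of Haussler and Opper (1997). Theorem 5.3 is a random coding argument. A related memorization effect for large patches is studied in diffusion models by Hunt et al. (2026).

The main new step concerns patches that are too rare to be learned. We bound their number by the risk that any local rule must incur at *larger* noise levels. A maxiset condition controls all these levels at once.

Sections 2 and 3 fix the basis, the model and the competitors. Section 4 describes what classical rules miss, and Section 5 contains the main results. Section 6 discusses their scope. Proofs are in the Appendix.

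## 2. Hyperbolic wavelet basis, blocks and patches

### 2.1. Levels and blocks

Let $\{\psi_{\nu,k}\}$ be the hyperbolic basis of $L_2([0,1]^d)$ built from bounded, compactly supported, 1-periodized orthonormal wavelets. A *level* is a pair $\nu=(\underline i,\underline j)\in\{0,1\}^d\times\mathbb N^d$ with $j_u=0$ whenever $i_u=0$. The value $i_u=0$ indicates the scaling function in direction $u$. We write $J=j_1+\dots+j_d$.

The positions $k$ form the group $\mathbb K_\nu=\prod_u\mathbb Z/2^{j_u}\mathbb Z$, of cardinality $2^J$. At most $2^d(J+1)^{d-1}$ levels share a given $J$. The index $\nu$ is dropped when a level is fixed.

In each level we fix vectors $\underline b^{(0)}=(1,\dots,1),\dots,\underline b^{(J)}=(2^{j_1},\dots,2^{j_d})$, each obtained from the previous one by doubling one entry. The order of the doublings is arbitrary. The *blocks of length* $2^n$ are the dyadic rectangles with sides $\underline b^{(n)}$. A block of length larger than $2^J$ means the whole level.

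### 2.2. Patches

For $J\ge1$, let $\underline b=\underline b^{(\lfloor\log_2J\rfloor)}$ and put
$$
\Delta(h)=\sum_{u=1}^d\frac{|h_u|}{b_u},\qquad \omega_h=e^{-\Delta(h)},\qquad h\in\mathbb K_\nu,
$$
where $|h_u|$ is the cyclic distance to zero. Since $J/2<\prod_ub_u\le J$,
$$
\omega_{h+h'}\ge\omega_h\omega_{h'},\quad \sum_h\omega_h\le3^dJ,\quad \#\{\Delta\le n\}\le(2n+1)^dJ,\quad \#\{\Delta\le d\}\ge J/2. \tag{1}
$$
The *patch* of $y\in\mathbb R^{\mathbb K_\nu}$ at $k$ is the vector
$$
\mathcal P_ky=(\omega_h\,y_{k+h})_{h\in\mathbb K_\nu}.
$$
Its coordinate $h=0$ is $y_k$. We write $|\cdot|$ for the Euclidean norm.

Let $\Gamma\subset\mathbb K_\nu$ be the subgroup of those $a$ for which each $a_u$ is a multiple of $b_u^{(\lfloor J/2\rfloor)}$. The group $\mathcal G=\Gamma\times\{+,-\}$ acts by $(gy)_k=\pm y_{k+a}$ for $g=(a,\pm)$. Its cardinality $N$ satisfies $2^{J/2}\le N\le4^J$.

## 3. Model, maxisets and local rules

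We observe
$$
\hat\theta_{\nu,k}=\theta_{\nu,k}+\varepsilon z_{\nu,k},\qquad 0<\varepsilon<e^{-1},
$$
where $\theta_{\nu,k}=\langle f,\psi_{\nu,k}\rangle$ and the $z_{\nu,k}$ are independent $\mathcal N(0,1)$. Estimators are identified with their arrays of coefficients. The loss is that of ACF:
$$
\|f\|_p^p=\sum_\nu w_\nu\sum_k|\theta_{\nu,k}|^p,\qquad w_\nu=2^{J(p/2-1)},\qquad 2\le p<\infty .
$$
Throughout, $f\in L_2([0,1]^d)$ and $\|f\|_p<\infty$. For a nonnegative array $x$ we abbreviate
$$
\mathcal S[x]=\sum_{\nu:J\ge1}w_\nu\sum_kx_{\nu,k}.
$$

A *rate* is a nondecreasing function $v:(0,\infty)\to(0,\infty)$ such that $\lambda^{r-p}v(\lambda)$ is nonincreasing for some $r\in(0,p)$. The main example is
$$
v_\gamma(\lambda)=\lambda^{\frac{2\gamma p}{1+2\gamma}}=\lambda^{p-r},\qquad r=\frac p{1+2\gamma},\quad\gamma>0.
$$
Another is $v_\gamma\big(\lambda\sqrt{\log(e+1/\lambda)}\big)$. The maxiset of an estimator $\hat f$ is
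$$
MS(\hat f,v)=\Big\{f:\ \sup_{0<\varepsilon<e^{-1}}v(\varepsilon)^{-1}\,\mathbb E\|\hat f-f\|_p^p<\infty\Big\}.
$$

**Definition 3.1** (Local rule). An estimator $\check f$ is a *local rule* if, for every $\kappa>0$, there are $A,\varepsilon_0>0$ with the following property. For $\varepsilon<\varepsilon_0$ and $J\ge\kappa\log\varepsilon^{-1}$,
$$
\check\theta_{\nu,k}=\delta_{\varepsilon,\nu,k}\big((\hat\theta_{\nu,k+h})_{\Delta(h)\le A}\big),
$$
where the $\delta_{\varepsilon,\nu,k}$ are odd Borel functions and $\delta_{\varepsilon,\nu,k+a}=\delta_{\varepsilon,\nu,k}$ for $a\in\Gamma$.

**Definition 3.2** (Block rule). Let $\ell_\varepsilon$ be a power of two. A *block rule of length* $\ell_\varepsilon$ applies, in each level, the same odd Borel map to all blocks of that length. The map may depend on $\varepsilon$ and $\nu$. A *termwise rule* is a block rule of length one.

Every block rule with $\ell_\varepsilon=O(\log\varepsilon^{-1})$ is local. Indeed, $\ell_\varepsilon\le CJ/\kappa$ in the relevant levels. The blocks then have bounded $\Delta$-diameter and, for small $\varepsilon$, translations in $\Gamma$ preserve positions within blocks. Sliding-window rules are covered too. No continuity, monotonicity or keep-or-kill structure is required.

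## 4. Limitations of termwise and block thresholding

The hyperbolic BlockShrink estimator $\tilde f^B$ uses blocks of length between $\log\varepsilon^{-1}$ and $2^d\log\varepsilon^{-1}$. It keeps the levels that are smaller than one block and discards those with $2^{-J}\le(m_B\varepsilon)^2$. In the other levels it keeps a block when the quadratic mean of its empirical coefficients exceeds $m_B\varepsilon$. We take $m_B\ge2$.

Theorem 5.4 of ACF states that, for $m_B$ above a constant depending on $p$,
$$
MS(\tilde f^B,v_\gamma)=A_{\frac\gamma{1+2\gamma},p}\cap W^B_{r,p,m_B}. \tag{2}
$$
The first space consists of the $f\in L_p$ whose levels with $J\ge n$ contribute $O(2^{-n(p-r)/2})$ to $\|f\|_p^p$. The second requires that the blocks used at noise level $\lambda$ whose true quadratic mean is at most $m_B\lambda/2$ contribute $O(\lambda^{p-r})$. We use (2) only to name this maxiset.

Call a rule *classical* if it is termwise, or if it is a block rule that keeps or kills whole blocks of length comparable to $\log\varepsilon^{-1}$, whatever its decision statistic. Hard thresholding and BlockShrink are classical.

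**Proposition 4.1.** *Let $p\ge2$ and $\gamma>0$. There are a local rule $\check f$ and a function $f\in A_{\frac\gamma{1+2\gamma},p}\cap MS(\check f,v_\gamma)$ such that every classical rule $\hat f$ satisfies*
$$
\limsup_{\varepsilon\to0}\frac{\mathbb E\|\hat f-f\|_p^p}{v_\gamma(\varepsilon)(\log\varepsilon^{-1})^{\gamma/(1+2\gamma)}}>0 .
$$

For $\underline s\in(0,\infty)^d$, the Besov body $B^{\underline s}_{p,\infty}$ is defined by the condition
$$
\sup_\nu\,2^{p\max_uj_us_u}\,w_\nu\sum_k|\theta_{\nu,k}|^p<\infty .
$$
Put $|\underline s|_-=(\sum_us_u^{-1})^{-1}$.

**Proposition 4.2.** *Let $p>2$ and $|\underline s|_-=\gamma$. There is $f\in B^{\underline s}_{p,\infty}\setminus W^B_{r,p,m_B}$ such that*
$$
\limsup_{\varepsilon\to0}\frac{\mathbb E\|\tilde f^B-f\|_p^p}{v_\gamma(\varepsilon)(\log\varepsilon^{-1})^{(p-r)(1/2-1/p)}}>0 .
$$

**Remark 4.1.** The inclusion of Besov bodies in $W^B_{r,p,m_B}$, stated without proof in Proposition 5.1 of ACF, therefore fails for $p>2$.

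## 5. Maxiset of the hyperbolic patch estimator

### 5.1. Sequence spaces

Let $G$ be uniform on $\mathcal G$ and let $Z$ be an independent standard Gaussian vector. For $\lambda>0$, define
$$
R_{\nu,k}(\lambda)=\inf_\delta\ \mathbb E\big|\delta\big(\mathcal P_k(G\theta)+\lambda Z\big)-(G\theta)_k\big|^p ,
$$
where $\delta$ ranges over the Borel functions. This is the error made in recovering the centre of a randomly chosen patch of $f$ from a noisy version of that patch.

**Definition 5.1** (Patch body). The function $f$ belongs to $W^P_{v,p}$ if
$$
\sup_{\lambda>0}\,v(\lambda)^{-1}\mathcal S[R(\lambda)]<\infty .
$$

**Proposition 5.1.** *For $p\ge2$ and $|\underline s|_-=\gamma$, we have $B^{\underline s}_{p,\infty}\subset W^P_{v_\gamma,p}$.*

For $p=2$, the patch body depends only on the distances between patches. Put
$$
H_{\nu,k}(\lambda)=-\log\Big(\frac1N\sum_{g\in\mathcal G}e^{-|\mathcal P_k(g\theta)-\mathcal P_k\theta|^2/\lambda^2}\Big).
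$$

**Proposition 5.2.** *The function $f$ belongs to $W^P_{v,2}$ if and only if*
$$
\sup_{\lambda>0}\frac{\lambda^2}{v(\lambda)}\sum_{\nu:J\ge1}\frac1J\sum_kH_{\nu,k}(\lambda)<\infty .
$$

A weak Besov condition counts the coefficients that are large. This condition measures instead how unusual their surroundings are.

### 5.2. The estimator and its maxiset

Given $m>0$, put
$$
\sigma=\sqrt2\,\varepsilon,\qquad \rho=m\sigma\sqrt J,\qquad\tau=m^2\sigma,\qquad\eta=\sigma/\sqrt J .
$$

**Definition 5.2.** The *patch estimator* $\tilde f^P$ keeps the coefficients of the levels with $J=0$. In any other level, draw standard Gaussian vectors $\zeta$ and $Z$, independent of each other and of the data, and set
$$
Y=\hat\theta+\varepsilon\zeta,\qquad Y'=\hat\theta-\varepsilon\zeta .
$$
A position $k$ is *typical* if $|\mathcal P_k(gY)-\mathcal P_kY|\le\rho$ for at least $\sqrt N$ elements $g\in\mathcal G$. Define probability weights on $\mathcal G$ and an average by
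$$
\pi_k(g)\propto\exp\Big(-\frac{|\mathcal P_kY+\tau Z-\mathcal P_k(gY)|^2}{2\tau^2}\Big),\qquad U_k=\sum_g\pi_k(g)(gY')_k .
$$
The coefficients of $\tilde f^P$ are
$$
\tilde\theta_k=\begin{cases}U_k\mathbf 1\{|U_k|>\eta\}&\text{if $k$ is typical},\\ Y'_k&\text{otherwise.}\end{cases}
$$

Thus a coefficient is kept when its surroundings are rare. Otherwise it is replaced by a thresholded average over positions with similar surroundings.

**Theorem 5.1** (Maxiset of $\tilde f^P$). *Let $p\ge2$ and $m\ge50\sqrt p+4\cdot3^{d/2}$. For every rate $v$,*
$$
MS(\tilde f^P,v)=W^P_{v,p}.
$$

**Theorem 5.2** (Domination of local rules). *Under the same assumptions, every local rule $\check f$ satisfies*
$$
MS(\check f,v)\subset MS(\tilde f^P,v).
$$
*For $v=v_\gamma$, the union of the maxisets of all classical rules is a proper subset of $MS(\tilde f^P,v_\gamma)$. In particular,*
$$
MS(\tilde f^B,v_\gamma)\subsetneq MS(\tilde f^P,v_\gamma).
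$$

The estimator depends neither on $v$ nor on the window radius $A$ of the competitor. By Jensen's inequality, Theorem 5.2 also holds for the non-randomized estimator $\mathbb E[\tilde f^P\mid\hat\theta]$.

### 5.3. On the maximal length of the blocks

**Theorem 5.3.** *Let $p\ge2$ and $\gamma>0$, and suppose that $\ell_\varepsilon/\log\varepsilon^{-1}\to\infty$ as $\varepsilon\to0$. For every estimator $\hat f$, randomized or not, there is a block rule $\check f$ of length $\ell_\varepsilon$ such that*
$$
MS(\check f,v_\gamma)\not\subset MS(\hat f,v_\gamma).
$$

### 5.4. Comparison of the maxisets

Table 1 collects the results for the rate $v_\gamma$.

**Table 1.** *Maxisets at the rate $\varepsilon^{2\gamma p/(1+2\gamma)}$.*

| Procedure | Maxiset | Reference |
|---|---|---|
| BlockShrink | $A_{\frac\gamma{1+2\gamma},p}\cap W^B_{r,p,m_B}$, a proper subset of $W^P_{v_\gamma,p}$ | ACF; Th. 5.2 |
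| Any local rule | A subset of $W^P_{v_\gamma,p}$ | Th. 5.2 |
| Patch estimator | $W^P_{v_\gamma,p}$ | Th. 5.1 |
| Rules with blocks of larger order | Not all contained in any one maxiset | Th. 5.3 |

## 6. Discussion

For blocks of length $O(\log\varepsilon^{-1})$, one estimator recovers every function that some block rule recovers, and at the same rate. For longer blocks this is impossible, because a rule can then memorize the blocks of one particular function.

Theorem 5.2 concerns pooling within a level. It makes no claim about tree rules (Autin, Claeskens and Freyermuth, 2014), or about the blocks of length $(\log\varepsilon^{-1})^{p/2}$, $p>2$, used by Chesneau (2008). Procedures tuned on a whole level, such as that of Cai and Zhou (2009), are not themselves local, although every deterministic tuning with logarithmic blocks is. As in ACF, the loss is the sequential one, which coincides with the integrated loss for $p=2$. The lower bound on $m$ serves the proofs and is not a practical recommendation.

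## Appendix

The letters $c$ and $C$ denote positive constants that do not depend on the noise level, on $\nu$ or on $k$. For a random variable, $\|\cdot\|_{L^q}$ is its $q$-th moment norm.

### A.1. Proofs for Section 4

If a sequence $(t_J)$ decreases at least geometrically, splitting the sum at $t_J=\varepsilon$ gives
$$
\sum_Jt_J^{-r}\min(t_J,\varepsilon)^p\le C\varepsilon^{p-r}. \tag{3}
$$

#### A.1.1. Proof of Proposition 4.1

For each large $J=4^n$, choose one level and put $K=\sqrt J$. In each block of length $K2^K$, select one block of length $K$ and set its coefficients equal to $t=t_J$, where $2^{Jp/2-K}t^r=1$. All other coefficients are zero.

The level contributes $t^{p-r}$ to $\|f\|_p^p$. Since $t=2^{-J(\gamma+1/2)+K/r}$, the function $f$ is bounded and belongs to $A_{\frac\gamma{1+2\gamma},p}$.

*A local rule that succeeds.* The rule returns zero outside the chosen levels, and in a chosen level when $\varepsilon>t/4$. Otherwise, on each block of length $K$ with empirical mean $\bar y$, it returns $t\,\mathrm{sign}(\bar y)\mathbf 1\{|\bar y|>t/2\}$. The probability of an error on a block is at most
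$$
2e^{-Kt^2/(8\varepsilon^2)}\le2e^{-K}e^{-t^2/(16\varepsilon^2)}\le C2^{-K}(\varepsilon/t)^p .
$$
The risk in the level is therefore at most $Ct^{-r}\min(t,\varepsilon)^p$, and (3) applies.

*Classical rules fail.* Take $\varepsilon=tK^{-1/p}$, so that $\log\varepsilon^{-1}\asymp J$. For large $J$, the selected blocks lie in distinct blocks of a rule whose block length is of order $J$. Killing such a block costs $Kt^p$. Keeping it costs $\varepsilon^p\sum|z_k|^p$, which exceeds $cJ\varepsilon^p=cKt^p$ with probability at least $1/2$. The risk is thus at least $ct^{p-r}$.

Now consider a termwise rule, and let $\varphi_x$ be the $\mathcal N(x,\varepsilon^2)$ density. Since $t^2/\varepsilon^2\le K$, we have $\varphi_0/\varphi_t\ge e^{-K/2}$ with probability at least $1/2$ under $\varphi_t$. Also $(1-2^{-K})e^{-K/2}\ge2^{-K}$. The risk is therefore at least
$$
2^{Jp/2}(t/2)^p\int\min\big(2^{-K}\varphi_t,(1-2^{-K})\varphi_0\big)\ge ct^{p-r}.
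$$
In both cases we conclude from $t^{p-r}=v_\gamma(\varepsilon)J^{\gamma/(1+2\gamma)}$. □

#### A.1.2. Proof of Proposition 4.2

For each large power of two $n$, take the level with $\underline i=(1,\dots,1)$ and $j_u=\lfloor n/s_u\rfloor$. Then $J=n/\gamma+O(1)$. Put one coefficient equal to $t$ in each block of length $2^{\lfloor\log_2J\rfloor}$, and choose $t$ so that the level contributes $2^{-np}$ to $\|f\|_p^p$. All other coefficients are zero. Then $f\in B^{\underline s}_{p,\infty}$ and $t\asymp J^{1/p}2^{-J(\gamma+1/2)}$.

Let $\varepsilon=C_0t/\sqrt J$. The blocks of $\tilde f^B$ have length of order $J$, so their true quadratic means in this level are at most $\varepsilon/2$ if $C_0$ is large. By Markov's inequality, the quadratic mean of the noise in a block is at most $3\varepsilon/2$ with probability at least $1/2$. The block is then killed. Both the risk and the sum defining $W^B_{r,p,m_B}$ at $\lambda=\varepsilon$ are thus at least
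$$
\tfrac12\,2^{-np}\asymp(\varepsilon J^{1/2-1/p})^{p-r}.\qquad\square
$$

### A.2. Auxiliary results

Fix a level with $J\ge1$ and a position $k$. Write
$$
\vartheta_g=\mathcal P_k(g\theta),\qquad t_g=(g\theta)_k,\qquad\beta=2^{-2pJ}.
$$
Note that $\mathcal S[J^p\sqrt\beta]<\infty$.

Independent randomization cannot reduce a Bayes risk, so $R_k$ is nondecreasing. The rules $\delta(x)=x_0$ and $\delta=0$ give
$$
R_k(\lambda)\le C\lambda^p,\qquad\sum_kR_k(\lambda)\le\sum_k|\theta_k|^p. \tag{4}
$$
Membership of $W^P_{v,p}$ therefore needs to be checked only for small $\lambda$.

Conditional expectation is a contraction. Hence, for $q\ge1$ and any $\mathcal F$-measurable $\Psi$,
$$
\|t_G-\mathbb E[t_G\mid\mathcal F]\|_{L^q}\le2\|t_G-\Psi\|_{L^q}. \tag{5}
$$

**Lemma A.1.** *Let $m$ be as in Theorem 5.1.*

*(i) For a standard Gaussian vector $\xi$, we have $\mathbb P(\sum_h\omega_h\xi_h^2>m^2J/16)\le\beta/N$. Consequently, the event*
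$$
\Omega(\xi)=\Big\{\max_g\sigma|\mathcal P_k(g\xi)|\le\rho/4\Big\}
$$
*has probability at least $1-\beta$.*

*(ii) Let $(x_g)$ be a finite family, of which at least $\sqrt N$ members lie within distance $\rho$ of $x_{g_0}$. Let $X\sim\mathcal N(x_{g_0},\Sigma)$ with $\Sigma\succeq\tau^2I$. The probability weights $\pi(g)\propto\exp(-|\Sigma^{-1/2}(X-x_g)|^2/2)$ satisfy*
$$
\mathbb P\big(\pi(g_0)>N^{-1/4}\big)\le\beta .
$$

*Proof.* (i) The function $(\sum_h\omega_h\xi_h^2)^{1/2}$ is 1-Lipschitz, and its mean is at most $(3^dJ)^{1/2}$ by (1). Gaussian concentration bounds the probability by $\exp(-(m/4-3^{d/2})^2J/2)\le\beta4^{-J}$. The second claim follows from $\omega_h^2\le\omega_h$ and a union bound.

(ii) Put $y_g=\Sigma^{-1/2}(x_g-x_{g_0})$ and $Z=\Sigma^{-1/2}(X-x_{g_0})$. The neighbours of $x_{g_0}$ satisfy $|y_g|\le\sqrt J/m$. Let $\bar y$ be the average of their vectors $y_g$. By convexity,
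$$
\frac1{\pi(g_0)}=\sum_ge^{\langle Z,y_g\rangle-|y_g|^2/2}\ge\sqrt N\,e^{\langle Z,\bar y\rangle-J/24}.
$$
Since $\log N^{1/4}\ge J/12$, the event forces $\langle Z,\bar y\rangle<-J/24$. This has probability at most $e^{-m^2J/1152}\le\beta$. □

Let $D_g(\lambda)$ be the Kullback–Leibler divergence of $\mathcal N(\vartheta_g,\lambda^2I)$ from the law of $\vartheta_G+\lambda Z$. Define
$$
I_k(\lambda)=\mathbb E\big[(D_G(\lambda)/J)^{p/2}\big],\qquad E_h(\lambda)=\mathbb E\big[(G\theta)_{k+h}\mid\vartheta_G+\lambda Z\big]-(G\theta)_{k+h}.
$$

The experiment centred at $k$ observes $(G\theta)_x$ with standard deviation $\lambda/\omega_{x-k}$. By (1), moving the centre to $k+h$ changes each standard deviation by a factor between $\omega_h$ and $1/\omega_h$. Together with (5), applied to $(G\theta)_{k+h}$, this gives
$$
R_{k+h}(\omega_h\lambda)\le\mathbb E|E_h(\lambda)|^p\le2^pR_{k+h}(\lambda/\omega_h). \tag{6}
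$$

**Lemma A.2.** *If $f\in W^P_{v,p}$, then $\lambda^p\,\mathcal S[I(\lambda)]\le Cv(\lambda)$ for all $\lambda>0$.*

*Proof.* Write $\mathbb E_g$ for expectation given $G=g$. We start from the identity (Verdú, 2010)
$$
D_g(\lambda)=\int_\lambda^\infty\sum_h\omega_h^2\,\mathbb E_g[E_h(s)^2]\,\frac{ds}{s^3}. \tag{7}
$$
To check it, put $y_{g'}=\vartheta_{g'}-\vartheta_g$, so that
$$
D_g(1/x)=-\mathbb E\log\frac1N\sum_{g'}e^{x\langle Z,y_{g'}\rangle-x^2|y_{g'}|^2/2}.
$$
The right-hand side vanishes at $x=0$. With bars denoting posterior means, its derivative is $\mathbb E[x\overline{|y|^2}-\langle Z,\bar y\rangle]$. Gaussian integration by parts turns this into $x\,\mathbb E|\bar y|^2$, which proves (7).

For $n\ge0$, let
$$
a_n(s)=J^{-1}\sum_{\Delta(h)\le n+1}\mathbb E_g[E_h(s)^2],
$$
viewed as a function of $(\nu,k,g)$. By (7),
$$
D_g(\lambda)/J\le\sum_ne^{-2n}\int_\lambda^\infty a_n(s)\,s^{-3}\,ds .
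$$
Let $\|\cdot\|$ be the $L^{p/2}$ norm for the measure giving mass $w_\nu/N$ to each triple $(\nu,k,g)$. Apply Jensen's inequality to the average over $h$ and to $\mathbb E_g$, and then use (1) and (6). For $s\ge\lambda$ we obtain
$$
\|a_n(s)\|\le4(2n+3)^d\,\mathcal S[R(e^{n+1}s)]^{2/p}\le C(2n+3)^d\Big(\frac{e^{n+1}s}\lambda\Big)^{2-2r/p}v(\lambda)^{2/p}.
$$
Minkowski's inequality now yields
$$
\|D(\lambda)/J\|\le C\lambda^{-2}v(\lambda)^{2/p}\sum_n(2n+3)^de^{-2nr/p},
$$
and the series converges. □

Let $q_k(\lambda)$ be the proportion of those $g\in\mathcal G$ for which fewer than $\sqrt N$ elements $g'$ satisfy $|\vartheta_{g'}-\vartheta_g|\le\lambda\sqrt J$.

**Lemma A.3.** *For all $\lambda>0$,*
$$
q_k(\lambda)\le C\big(I_k(\lambda/4)+\beta\big),\qquad \mathbb E\big[\min(|t_G|,\lambda/\sqrt J)^p\big]\le C\big(R_k(\lambda)+\lambda^pI_k(\lambda)\big).
$$

*Proof.* The first bound is trivial for $J<20$. Let $J\ge20$ and let $g$ be counted in $q_k(\lambda)$. Denote by $\Lambda_{g'}$ the likelihood ratio of $g'$ to $g$ at noise level $\lambda/4$.

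The ratios of the neighbours of $g$ have total expectation at most $\sqrt N$. Every other ratio satisfies $\mathbb E_g\Lambda_{g'}^{1/2}\le e^{-2J}\le1/N$. Hence $\mathbb E_g(\sum_{g'}\Lambda_{g'})^{1/2}\le2N^{1/4}$, and Jensen's inequality gives
$$
D_g(\lambda/4)\ge\log N-2\log(2N^{1/4})\ge J/10 .
$$
The first bound follows from Markov's inequality.

For the second bound, pair each $g$ with the element of opposite sign. If $|\vartheta_g|\le\lambda$, the densities of $\mathcal N(\pm\vartheta_g,\lambda^2I)$ have overlap at least $2\Phi(-1)$, where $\Phi$ is the standard normal distribution function. Therefore
$$
R_k(\lambda)\ge c\,\mathbb E\big[|t_G|^p\mathbf 1\{|\vartheta_G|\le\lambda\}\big].
$$
If $|\vartheta_g|>\lambda$, the half-space $\{x:\langle x,\vartheta_g\rangle>0\}$ has probability at least $\Phi(1)$ under $g$, and probability $1/2$ under the symmetric mixture. Pinsker's inequality gives $D_g(\lambda)\ge1/5$. Hence $J^{-p/2}\,\mathbb P(|\vartheta_G|>\lambda)\le CI_k(\lambda)$. □

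### A.3. Proofs for Section 5

#### A.3.1. Proof of Proposition 5.1

Consider the levels with $\lfloor\max_uj_us_u\rfloor=n$. By (4), each contributes at most $C\min(2^{-np},2^{Jp/2}\lambda^p)$ to $\mathcal S[R(\lambda)]$. Use $\min(x,y)\le x^{1-\kappa}y^\kappa$ with $0<\kappa\le1$, and sum over $j_u\le(n+1)/s_u$. The total for these levels is at most
$$
C_\kappa\,2^{-np}\big(\lambda2^{n(1+1/(2\gamma))}\big)^{\kappa p}.
$$
Take $\kappa=1$ when the bracket is at most one, and $\kappa=\gamma/(1+2\gamma)$ otherwise. The two geometric sums over $n$ are $O(v_\gamma(\lambda))$. □

#### A.3.2. Proof of Proposition 5.2

The bounds of Haussler and Opper (1997) take the form
$$
\sum_kH_k(\sqrt8\,\lambda)\le J\sum_kI_k(\lambda)\le\sum_kH_k(\sqrt2\,\lambda). \tag{8}
$$
Here is a short verification. Let $\Lambda_g$ be the likelihood ratio of $g$ to $G$, so that $JI_k(\lambda)=-\mathbb E\log(N^{-1}\sum_g\Lambda_g)$. The upper bound follows from the convexity of $x\mapsto\log\sum_ge^{x_g}$. For the lower bound, the relative entropy of the posterior with respect to its normalized square root is nonnegative, so
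$$
\mathbb E\log\sum_g\Lambda_g\le\mathbb E\log\sum_g\Lambda_g^{1/2}.
$$
Jensen's inequality, applied given $G$, completes the proof of (8).

$\boxed{\Rightarrow}$ Combine (8) with Lemma A.2.

$\boxed{\Leftarrow}$ By (6) and (7),
$$
JI_k(\lambda)\ge c\lambda^{-2}\sum_{\Delta(h)\le d}R_{k+h}(e^{-d}\lambda).
$$
Summing and using (1) gives $\mathcal S[R(e^{-d}\lambda)]\le C\lambda^2\mathcal S[I(\lambda)]$. The upper bound in (8) finishes the proof. □

#### A.3.3. Proof of Theorem 5.1

We first rewrite the risk. We have $Y=\theta+\sigma\xi$ and $Y'=\theta+\sigma\xi'$, with $\xi$ and $\xi'$ independent and standard Gaussian. Fix $k$, take $G$ uniform and independent of everything else, and put
$$
T_g=\mathcal P_k(gY),\qquad X=T_G+\tau Z,\qquad\pi(g)\propto e^{-|X-T_g|^2/(2\tau^2)},\qquad U=\sum_g\pi(g)(gY')_k .
$$
Call $g$ typical if at least $\sqrt N$ of the $T_{g'}$ lie within distance $\rho$ of $T_g$. Let $\tilde t=U\mathbf 1\{|U|>\eta\}$ if $G$ is typical, and $\tilde t=(GY')_k$ otherwise.

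Translating $k$ by an element of $\Gamma$, or changing all signs, only reorders the family $(T_g,(gY')_k)_g$. Since $Z$ is symmetric, it follows that
$$
\mathcal E_k(\varepsilon):=\mathbb E|\tilde t-t_G|^p=\frac1{|\Gamma|}\sum_{a\in\Gamma}\mathbb E|\tilde\theta_{k+a}-\theta_{k+a}|^p .
$$
Hence $\mathbb E\|\tilde f^P-f\|_p^p=\mathcal S[\mathcal E(\varepsilon)]+C\varepsilon^p$. Moreover, $\pi$ is exactly the conditional law of $G$ given $(X,Y)$.

On $\Omega(\xi)$, the distances between the $T_g$ differ from those between the $\vartheta_g$ by at most $\rho/2$. Therefore
$$
\tfrac12\,q_k(3m\sigma/2)\le\mathbb P(G\text{ is not typical})\le q_k(m\sigma/2)+\beta. \tag{9}
$$
Since $\xi'$ is independent of $(G,Y)$, this event contributes to $\mathcal E_k(\varepsilon)$ its probability times a constant multiple of $\sigma^p$.

$\boxed{\Leftarrow}$ Let $f\in W^P_{v,p}$ and put $M=\sum_g\pi(g)t_g=\mathbb E[t_G\mid X,Y]$. We have
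$$
\big|U\mathbf 1\{|U|>\eta\}-t_G\big|\le5\Big(|M-t_G|+|U-M|\mathbf 1\{|U-M|>\eta/3\}+\min(|t_G|,\eta)\Big). \tag{10}
$$
Indeed, if $|M-t_G|$, $|U-M|$ and $|t_G|$ are all at most $\eta/3$, the left side equals $|t_G|$. Otherwise the bracket is at least $\eta/3$, and the left side is at most $|U-t_G|+\eta$.

*First term of (10).* The vector $X-\vartheta_G$ is Gaussian and independent of $G$, with covariance $\mathrm{diag}(\tau^2+\sigma^2\omega_h^2)\preceq4\tau^2I$. By (5),
$$
\mathbb E|M-t_G|^p\le2^pR_k(2\tau).
$$

*Second term.* Given $(X,Y)$, the variable $U-M$ is centred Gaussian with variance $\sigma^2V$, where
$$
V\le\sum_g\pi(g)^2\le\min(1,N^{-1/4}+Q),\qquad Q=\sum_g\pi(g)\mathbf 1\{\pi(g)>N^{-1/4}\}.
$$
By the Cauchy–Schwarz inequality, the conditional $p$-th moment of the second term is at most $C\sigma^pV^{p/2}e^{-1/(36JV)}$. If $Q\le N^{-1/4}$, this is at most $C\sigma^p\beta$. Otherwise it is at most $C\sigma^pQ$. Lemma A.1(ii), applied given $(Y,G)$, shows that
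$$
\mathbb EQ=\mathbb P\big(\pi(G)>N^{-1/4}\big)\le\mathbb P(G\text{ is not typical})+\beta .
$$

Combine these bounds with (9), and use Lemma A.3 for $q_k$ and for the third term of (10). We obtain
$$
\mathcal E_k(\varepsilon)\le C\Big(R_k(2\tau)+\sigma^pI_k(m\sigma/8)+\sigma^pI_k(\sigma)+\sigma^p\beta\Big).
$$
Apply $\mathcal S$ and Lemma A.2. Since $v(C\varepsilon)\le C'v(\varepsilon)$ and $\varepsilon^p\le Cv(\varepsilon)$, the risk is $O(v(\varepsilon))$.

$\boxed{\Rightarrow}$ It suffices to prove
$$
R_k(\sigma)\le C\Big(\mathcal E_k(\varepsilon)+\mathcal E_k(\varepsilon/6)+\sigma^pJ^p\sqrt\beta\Big) \tag{11}
$$
and then apply $\mathcal S$. By (4), we may assume that $J$ exceeds any fixed constant.

Let $\mathcal G_0$ be the set of $g$ for which at least $\sqrt N$ of the $\vartheta_{g'}$ lie within distance $\rho/4$ of $\vartheta_g$. The lower bound in (9), at noise level $\varepsilon/6$, gives
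$$
\sigma^p\,\mathbb P(G\notin\mathcal G_0)=\sigma^pq_k(m\sigma/4)\le C\mathcal E_k(\varepsilon/6). \tag{12}
$$
If $\mathcal G_0$ is empty, (11) follows from (4) and (12). Otherwise put
$$
\mathrm{dist}(g)=\min_{g'\in\mathcal G_0}|\vartheta_g-\vartheta_{g'}|,\qquad\mathcal G_1=\{g:\mathrm{dist}(g)\le\rho/4\}.
$$
For each $g\in\mathcal G_1$, at least $\sqrt N$ elements $g'\in\mathcal G_1$ satisfy $|\vartheta_{g'}-\vartheta_g|\le\rho/2$. In Steps 1 and 2, expectations $\mathbb E_*$ and moment norms are conditional on $G\in\mathcal G_1$.

*Step 1: estimation when $\xi$ is known.* Let $M_1=\mathbb E_*[t_G\mid X,\xi]$. Further conditioning on $\xi'$ does not change it. On $\Omega(\xi)$, every element of $\mathcal G_1$ is typical. Apply (5) with $\Psi=U\mathbf 1\{|U|>\eta\}$ on $\Omega(\xi)$ and $\Psi=X_0$ elsewhere. Using the Cauchy–Schwarz inequality on the complement of $\Omega(\xi)$, we get
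$$
\mathbb P(G\in\mathcal G_1)\,\mathbb E_*|t_G-M_1|^p\le C\big(\mathcal E_k(\varepsilon)+\sigma^p\sqrt\beta\big). \tag{13}
$$

*Step 2: knowledge of $\xi$ helps little.* Write $\xi=B_1$, where $B$ is a standard Brownian motion in $\mathbb R^{\mathbb K_\nu}$, independent of $(G,Z)$. For $0\le s\le1$, put
$$
T_g(s)=\vartheta_g+\sigma\mathcal P_k(gB_s),\qquad\Sigma_s=\mathrm{diag}\big(\tau^2+(1-s)\sigma^2\omega_h^2\big),\qquad Z^g=\Sigma_s^{-1/2}(X-T_g(s)).
$$
Given $X$ and $(B_u)_{u\le s}$, the law of $G$ is $\pi_s(g)\propto e^{-|Z^g|^2/2}$, $g\in\mathcal G_1$. Thus $M_s=\sum_g\pi_s(g)t_g$ is a bounded continuous martingale, running from $M_0=\mathbb E_*[t_G\mid X]$ to $M_1$.

We have $M_s=F(s,B_s,X)$ for a smooth function $F$. Its quadratic variation is $\int_0^1|\nabla F|^2ds$, where the gradient is taken in the second argument. This is Itô's formula when $X$ and $B$ are independent. It remains true here because the law of $(X,B)$ is equivalent to the product of its marginals. The Burkholder–Davis–Gundy inequality gives
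$$
\|M_1-M_0\|_{L^p}\le C\sup_s\|\nabla F(s,B_s,X)\|_{L^p}. \tag{14}
$$

For a position $x$ and $g=(a,\pm)$, let $h=x-k-a$. Differentiation and $\sigma\le\tau$ give
$$
|\partial_xF|\le\sum_g\pi_s(g)\,|t_g-M_s|\,\omega_h|Z^g_h| .
$$
For fixed $x$, we have $\sum_g\omega_h\le2\cdot3^dJ$ by (1). Put $\chi_g=\sum_h\omega_h(Z_h^g)^2$. The Cauchy–Schwarz inequality and summation over $x$ yield
$$
|\nabla F|^2\le CJ\sum_g\pi_s(g)^2(t_g-M_s)^2\chi_g .
$$
By Jensen's inequality with respect to the posterior $\pi_s$,
$$
\mathbb E_*|\nabla F|^p\le CJ^{p/2}\,\mathbb E_*\big[(\pi_s(G)\chi_G)^{p/2}|t_G-M_s|^p\big].
$$

The vector $Z^G$ is standard Gaussian. The event $\Omega(B_s)$ has probability at least $1-\beta$. On it, at least $\sqrt N$ of the $T_g(s)$, $g\in\mathcal G_1$, lie within distance $\rho$ of $T_G(s)$. By Lemma A.1, outside an event of probability at most $3\beta$,
$$
\pi_s(G)\le N^{-1/4}\quad\text{and}\quad\chi_G\le m^2J .
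$$
On the exceptional event we use Hölder's inequality with $\|\chi_G\|_{L^{2p}}\le CJ$ and $\|t_G-M_s\|_{L^{4p}}\le C\sigma$. The latter bound is (5) with $\Psi=X_0$. Off the exceptional event we use (5) with $\Psi=M_0$. Then (14) becomes
$$
\|M_1-M_0\|_{L^p}\le CJN^{-1/8}\|t_G-M_0\|_{L^p}+C\sigma J\beta^{1/(2p)}.
$$
For large $J$, the factor $CJN^{-1/8}$ is at most $1/2$. Hence
$$
\mathbb E_*|t_G-M_0|^p\le C\big(\mathbb E_*|t_G-M_1|^p+\sigma^pJ^p\sqrt\beta\big). \tag{15}
$$

*Step 3: a rule for the whole of $\mathcal G$.* Split the observation $\vartheta_G+\sigma Z$ into two copies with covariance $2\sigma^2I$, independent given $G$. Let $\vartheta_{\hat g}$ be a patch closest to the first copy. A union bound gives
$$
\mathbb P\big(|\vartheta_{\hat g}-\vartheta_G|>\rho/8\big)\le Ne^{-m^2J/1024}\le\beta. \tag{16}
$$
Add noise to the second copy to obtain a vector $X$ with covariance $\Sigma_0$ given $G$. If $\mathrm{dist}(\hat g)\le\rho/8$, return the projection of $M_0(X)$ onto $[X_0-\tau J,X_0+\tau J]$. Otherwise return $X_0$.

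The error never exceeds $|X_0-t_G|+\tau J$, so the event in (16) contributes at most $C\sigma^pJ^p\sqrt\beta$. Off that event, the first option is used only if $G\in\mathcal G_1$, and its error is at most
$$
|M_0-t_G|+(|X_0-t_G|-\tau J)_+ .
$$
The last term has $p$-th moment at most $C\sigma^pe^{-cJ^2}$. Off the same event, the second option is used only if $G\notin\mathcal G_0$. Therefore
$$
R_k(\sigma)\le C\Big(\mathbb P(G\in\mathcal G_1)\,\mathbb E_*|t_G-M_0|^p+\sigma^p\,\mathbb P(G\notin\mathcal G_0)+\sigma^pJ^p\sqrt\beta\Big).
$$
Now (12), (13) and (15) give (11). □

#### A.3.4. Proof of Theorem 5.2

Let $f\in MS(\check f,v)$. Take $\kappa=r/p$, and let $A$ and $\varepsilon_0$ be as in Definition 3.1. Put $\lambda=e^{-A}\varepsilon$, with $\varepsilon<\varepsilon_0$.

By (4), the levels with $J<\kappa\log\varepsilon^{-1}$ contribute at most $C\varepsilon^{p-r/2}(\log\varepsilon^{-1})^d\le Cv(\varepsilon)$ to $\mathcal S[R(\lambda)]$.

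In any other level, $\vartheta_G+\lambda Z$ reveals the coefficients $(G\theta)_{k+h}$, $\Delta(h)\le A$, with standard deviations at most $\varepsilon$. Add noise to make them all equal to $\varepsilon$, and apply $\delta_{\varepsilon,\nu,k}$. Oddness and $\Gamma$-periodicity give
$$
R_k(\lambda)\le\frac1{|\Gamma|}\sum_{a\in\Gamma}\mathbb E|\check\theta_{k+a}-\theta_{k+a}|^p .
$$
Thus $\mathcal S[R(\lambda)]\le Cv(\lambda)$ for small $\lambda$, so $f\in W^P_{v,p}$. Theorem 5.1 gives the inclusion. Classical rules are local, and Proposition 4.1 gives strictness. □

#### A.3.5. Proof of Theorem 5.3

For each large power of two $J$, choose one level and put
$$
L=\min\big(J^2,\ \inf\{\ell_\varepsilon:\varepsilon\le2^{-J/2}\}\big),\qquad K=L/J .
$$
Then $K$ is a power of two, $K\le J$ and $K\to\infty$. Define $t=t_J$ by $2^{Jp/2}K^{-1}t^r=1$. We keep only those $J$ large enough that $K\ge256$ and $t\le2^{-J/2}$.

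In each block of length $K$, give the value $t$ to one position, chosen uniformly and independently. Set all other coefficients to zero. This defines a random bounded function $f$, and the level contributes $t^{p-r}$ to $\|f\|_p^p$.

*Almost every $f$ is recovered by some block rule.* Call the restriction of $\theta$ to a block of length $L$ a *word*. It consists of $J$ blocks of length $K$. Two words agree on at least half of these with probability at most $2^JK^{-J/2}$. There are at most $4^J$ pairs of words, and $(8/\sqrt K)^J\le2^{-J}$. By the Borel–Cantelli lemma, almost surely the words and their negatives are at mutual distance at least $t\sqrt J$ in all but finitely many levels.

Fix such an $f$ and define $\check f$ as follows. It keeps the finitely many exceptional levels and returns zero outside the chosen levels. In the remaining levels it returns zero if $\varepsilon>t/8$. Otherwise it replaces each block of length $L$ by the nearest word or negative of a word, and by zero in case of a tie. In this last case $L\le\ell_\varepsilon$, so $\check f$ is a block rule of length $\ell_\varepsilon$.

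A decoding error has probability at most
$$
2^{J+1}e^{-Jt^2/(8\varepsilon^2)}\le e^{-t^2/(16\varepsilon^2)}\le C(\varepsilon/t)^p,
$$
and costs at most $2^pJt^p$. The risk in the level is therefore at most $Ct^{-r}\min(t,\varepsilon)^p$. By (3), $f\in MS(\check f,v_\gamma)$.

*With positive probability, $\hat f$ fails.* Let $\varepsilon_J=2t/\sqrt{\log K}$. In each block of length $K$, guess the nonzero position by a largest coefficient of $\hat f$. Given all the other positions, the mutual information between this position and the data is at most $t^2/(2\varepsilon_J^2)=(\log K)/8$. By Fano's inequality, the guess is wrong with probability at least $1/2$.

Let $Q_J(f)\in[0,1]$ be the expected proportion of wrong guesses given $f$. Its mean is at least $1/2$, so $\mathbb P(Q_J\ge1/4)\ge1/3$. Consequently, with probability at least $1/3$, we have $Q_J(f)\ge1/4$ for infinitely many $J$.

A wrong guess forces an error of at least $t/2$ on some coefficient of the block. For such $f$ and $J$, the risk at noise level $\varepsilon_J$ is thus at least
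$$
ct^{p-r}\ge c'\,v_\gamma(\varepsilon_J)(\log K)^{(p-r)/2}.
$$
Since $K\to\infty$, we conclude that $f\notin MS(\hat f,v_\gamma)$. Some $f$ has both properties, which proves the theorem. □
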